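\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}

\title{A Short Proof of Collision Avoidance in the Optimal Velocity Follow-the-Leader Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that no collision occurs in the optimal velocity follow-the-leader model. It holds for any finite platoon, all positive parameters, all positive initial headways, all initial velocities and any bounded continuous leader velocity. The proof bounds the velocities first and then reads the headways off one identity. When the optimal velocity function is nonnegative and nondecreasing, and the leader's speed stays a fixed amount above its value at zero headway, the same identity gives a headway bound that is uniform in time.
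\end{abstract}

\section{Introduction and Related Works}
A car-following law should keep vehicles apart. The optimal velocity follow-the-leader (OVFL) model adds the relaxation term of \cite{bando} to a follow-the-leader term of the kind studied in \cite{gazis}. The latter is singular at zero headway, so collision avoidance and global existence have to be proved together.

Two vehicles behind one another, the first at constant speed, were treated in \cite{sowers}. Nick Zinat Matin and Delle Monache \cite[Prop.~IV.4]{source} showed that a third vehicle does not collide either, for large parameters and when the first gap is initially opening and at most its equilibrium value. This is their main result. Their argument uses a Hamiltonian, a phase-plane study of the first gap, a reparametrization of the second gap by the relative velocity, and a barrier function.

The closest work is that of Gong and Keimer \cite{gk}, who proved well-posedness on finite horizons for platoons that start with nonnegative velocities; see also the restatements in \cite[Thm.~3.3]{alanqary} and \cite[Thm.~2.6]{cgk}. Cao, Gong and Keimer \cite[Sec.~3.1]{cgk} obtained a headway bound that is uniform in time, under a lower bound on the leader's speed and restrictions on the initial velocities. They integrate the acceleration, derive a nonlinear differential inequality for the headway $\xi$ of the form $\dot\xi\ge A-\alpha\xi+\beta/\xi$, and trap $\xi$ above the positive root of a quadratic. The bound of \cite{gk} is such a root as well.

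The tools below are known. The sum of velocity and reciprocal headway is the Lagrangian marker of the Aw--Rascle model \cite{akmr}. Integration of the singular term underlies \cite{gk,cgk} and, for a related model, \cite{cav}. The maximum principle for velocities is used in \cite{cgk}, and it is combined with a primitive of the singular weight for Cucker--Smale systems in \cite{ccmp}. Invariant regions bounded by the velocity and the marker appear in Greenberg's work \cite{greenberg}.

\textbf{Focus and Contribution.} Our contribution is an economical proof. The singular term only pulls a velocity toward the one ahead, so the velocities can be bounded before anything is known about the headways. The marker then has a bounded derivative. The reciprocal headway is proportional to the marker minus the velocity, so it cannot blow up. This proves Theorem~\ref{T:main}, which contains \cite[Prop.~IV.4]{source} without its restrictions. The proof needs no differential inequality or barrier for the headway, no division into near and far regimes, and no induction along the platoon.

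We also obtain the time-uniform bound from two linear differential inequalities (Theorem~\ref{T:uniform}). It requires a nonnegative nondecreasing optimal velocity function and a lower bound on the leader's speed, as in \cite{cgk}, but it allows arbitrary initial velocities.

Section~\ref{S:model} sets up the model. Section~\ref{S:two} gives a direct proof of the parameter-control theorem of \cite{source} for the first two vehicles. Section~\ref{S:other} proves the main result and does not use Section~\ref{S:two}.

\section{Mathematical Model}\label{S:model}
Vehicles $n=0,\dots,N$ have positions $x_n$ and velocities $y_n$. The headway of vehicle $n\ge1$ is $\xi_n=x_{n-1}-x_n$, and a collision means $\xi_n=0$. For $\alpha,\beta>0$ and $1\le n\le N$, the OVFL model is
\begin{equation}\label{E:model}
\begin{cases}
\dot\xi_n=y_{n-1}-y_n,\\[2pt]
\dot y_n=\alpha\{V(\xi_n)-y_n\}+\dfrac{\beta}{\xi_n^2}\,(y_{n-1}-y_n).
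\end{cases}
\end{equation}
Throughout, the prescribed leader velocity $y_0:[0,\infty)\to\RR$ is bounded and continuous, and $V:[0,\infty)\to\RR$ is bounded and Lipschitz.

In \cite{source}, $y_0\equiv\bar v$ is constant and
\begin{equation}\label{E:V}
V(x)=\tanh(x-2)+\tanh 2,
\end{equation}
so that $V(0)=0$, $0<V'\le1$ and $V<2$. The difference dynamics studied there is \eqref{E:model} with $N=2$, written in the variables $\xi_n$ and $\zeta_n=y_{n-1}-y_n$. (The first display of the model in \cite{source} has $+y_n$ inside the braces. This is a misprint; the systems analyzed there agree with \eqref{E:model}.)

We use two textbook facts. First, each initial state in $\mathcal D=((0,\infty)\times\RR)^N$ gives a unique solution on a maximal interval $[0,\TT^c)$, and if $\TT^c<\infty$ the solution leaves every compact subset of $\mathcal D$ \cite[Ch.~2]{teschl}. Second, if $a$ is continuous on an interval starting at $0$, then on that interval
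\begin{equation}\label{E:sign}
\dot z+az\ge0\quad\Longrightarrow\quad z(t)\ge z(0)\,e^{-\int_0^ta}.
\end{equation}

The singular term in \eqref{E:model} is the time derivative of $-\beta/\xi_n$. Hence the marker $w_n=y_n+\beta/\xi_n$ satisfies
\begin{equation}\label{E:marker}
\dot w_n=\alpha\{V(\xi_n)-y_n\}.
\end{equation}

\section{Dynamics of the First Two Vehicles}\label{S:two}
In this section $N=1$, $V$ is given by \eqref{E:V}, and $y_0\equiv\bar v\in(0,V(\infty))$. Write $\xi=\xi_1$, $\zeta=\bar v-y_1$ and $X_\infty=V^{-1}(\bar v)$. Then
\begin{equation}\label{E:two}
\dot\xi=\zeta,\qquad
\dot\zeta+\Big(\alpha+\frac{\beta}{\xi^2}\Big)\zeta=\alpha\{\bar v-V(\xi)\}.
\end{equation}
Let $\TT_\infty$ be the first time at which $\xi=X_\infty$, with $\TT_\infty=\infty$ if there is none. Theorem~III.4 of \cite{source} states that, for an opening gap and large $\alpha$ and $\beta$, the relative velocity vanishes as $t\nearrow\TT_\infty$. Here is a version with an explicit threshold. We leave out $\xi(0)=X_\infty$, for which $\TT_\infty=0$ and there is no limit to take.

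\begin{theorem}\label{T:control}
Let $0<\xi(0)<X_\infty$, $\zeta(0)\ge0$, $\beta>0$ and
\[
\alpha\ge\max\Big\{4,\ \frac{2\zeta(0)}{X_\infty-\xi(0)}\Big\}.
\]
Then $\TT^c=\TT_\infty=\infty$, and $(\xi,\zeta)\to(X_\infty,0)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Put $u=X_\infty-\xi$ and $\tau=\min\{\TT^c,\TT_\infty\}$. On $[0,\tau)$ we have $0\le\bar v-V(\xi)\le u$, so $\zeta\ge0$ by \eqref{E:two} and \eqref{E:sign}. The function $g=\frac\alpha2u-\zeta$ satisfies $g(0)\ge0$ and
\[
\dot g+\frac\alpha2g
=\frac{\alpha^2}{4}u-\alpha\{\bar v-V(\xi)\}+\frac{\beta\zeta}{\xi^2}\ge0 .
\]
Thus $\dot u+\frac\alpha2u=g\ge0$, and on $[0,\tau)$
\[
\xi(0)\le\xi\le X_\infty-u(0)e^{-\alpha t/2},\qquad 0\le\zeta\le\tfrac\alpha2u .
\]
In finite time the solution can therefore neither leave every compact subset of the state space nor reach $X_\infty$. So $\tau=\infty$, and $\xi$ increases to a limit $\ell\le X_\infty$. By \eqref{E:two}, the bounded function $\zeta+\alpha\xi-\beta/\xi$ has derivative at least $\alpha\{\bar v-V(\ell)\}$. This forces $\ell=X_\infty$, and then $0\le\zeta\le\frac\alpha2u\to0$.
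\end{proof}

\section{Dynamics of Other Vehicles}\label{S:other}
We return to the general assumptions of Section~\ref{S:model}.

\subsection{Absence of Collision}

\begin{theorem}[Main result]\label{T:main}
For all $N\ge1$, all $\alpha,\beta>0$ and every initial state in $\mathcal D$, we have $\TT^c=\infty$; in particular, no collision occurs. If $K$ exceeds $\sup|V|$, $\sup|y_0|$ and every $|y_n(0)|$, then for $1\le n\le N$ and $t\ge0$,
\begin{equation}\label{E:bound}
|y_n(t)|<K,\qquad
\frac{\beta}{\xi_n(t)}\le\frac{\beta}{\xi_n(0)}+2K(1+\alpha t).
\end{equation}
\end{theorem}

\begin{proof}
Suppose there is a first time in $(0,\TT^c)$ at which some $|y_n|$ equals $K$. At that time $|y_{n-1}|\le K$, so
\[
y_n\dot y_n=\alpha\{y_nV(\xi_n)-K^2\}+\frac{\beta}{\xi_n^2}(y_ny_{n-1}-K^2)<0 .
\]
Then $|y_n|>K$ slightly earlier, which is impossible. Hence all $|y_n|<K$ on $[0,\TT^c)$.

By \eqref{E:marker}, $\dot w_n\le2\alpha K$. Since $\beta/\xi_n=w_n-y_n$, this gives \eqref{E:bound} on $[0,\TT^c)$. Also $\xi_n(t)\le\xi_n(0)+2Kt$. If $\TT^c$ were finite, these bounds would keep the solution in a compact subset of $\mathcal D$. Therefore $\TT^c=\infty$.
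\end{proof}

\begin{remark}
Taking $N=2$, $y_0\equiv\bar v$ and $V$ as in \eqref{E:V} gives \cite[Prop.~IV.4]{source}. No condition on the size of $\alpha$ and $\beta$, on the size of the first gap, or on the sign of a relative velocity is needed.
\end{remark}

\subsection{A Headway Bound That Is Uniform in Time}
The lower bound on $\xi_n$ in \eqref{E:bound} decays like $1/t$. To remove the decay, we compare with a rigid platoon in which every headway equals $\delta$ and the common speed relaxes to $V(\delta)$. The region used is of the type in \cite{greenberg}. We let it move with the rigid platoon, which allows it to contain any given initial state. Set
\[
m=\min\{0,y_1(0),\dots,y_N(0)\},\qquad M=\max_{1\le n\le N}w_n(0),
\]
and note that $M>m$.

\begin{theorem}\label{T:uniform}
Let $V$ be nondecreasing and $L$-Lipschitz with $0\le V\le B$, and let $\inf y_0>V(0)$. Choose $\delta>0$ so small that
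\begin{equation}\label{E:delta}
V(\delta)\le\inf y_0,\quad \delta(L\delta+B)\le\beta,\quad \delta(M-m)<\beta .
\end{equation}
Then $\xi_n(t)>\delta$ for all $1\le n\le N$ and $t\ge0$.
\end{theorem}

\begin{proof}
Let $F(x)=V(x)+\beta/x$. For $x\ge\delta$, writing $x=\delta+(x-\delta)$ gives
\[
x\{V(x)-V(\delta)\}\le(L\delta+B)(x-\delta)\le\frac\beta\delta(x-\delta).
\]
After division by $x$, this says that $F(x)\le F(\delta)$.

Let $r$ solve $\dot r=\alpha\{V(\delta)-r\}$ with $r(0)=m$, and put
\[
p_n=y_n-r,\qquad q_n=r+\beta/\delta-w_n .
\]
We have $p_0\ge0$ at all times, since $r\le V(\delta)\le y_0$. For $n\ge1$ we have $p_n(0)\ge0$, $q_n(0)>0$ and
\begin{equation}\label{E:sum}
p_n+q_n=\beta/\delta-\beta/\xi_n .
\end{equation}
In particular, $\xi_n(0)>\delta$. By \eqref{E:model} and \eqref{E:marker},
\begin{align*}
\dot p_n+\Big(\alpha+\frac\beta{\xi_n^2}\Big)p_n&=\alpha\{V(\xi_n)-V(\delta)\}+\frac\beta{\xi_n^2}\,p_{n-1},\\
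\dot q_n+\alpha q_n&=\alpha\{F(\delta)-F(\xi_n)\}.
\end{align*}
Suppose there is a first time $\tau$ at which some headway equals $\delta$. On $[0,\tau]$ both expressions in braces are nonnegative for every $n$. Applying \eqref{E:sign} for $n=1,\dots,N$ in turn gives $p_n\ge0$ and $q_n>0$ on $[0,\tau]$. By \eqref{E:sum}, every $\xi_n(\tau)>\delta$, a contradiction.
\end{proof}

\begin{remark}
Condition \eqref{E:delta} does not involve $\alpha$, and it involves the followers only through $m$ and $M$. For \eqref{E:V} we may take $L=1$ and $B=2$. Thus, if $y_0\equiv\bar v\in(0,V(\infty))$ and all initial velocities are nonnegative, then
\[
\xi_n(t)\ge\min\Big\{X_\infty,\ \sqrt{1+\beta}-1,\ \frac\beta M\Big\}
\]
for all $n$ and $t$. This includes vehicles that start from rest, which \cite[Assumption~3]{cgk} excludes.
\end{remark}

\section{Conclusions and Future Works}
Collision avoidance in the OVFL model follows from a velocity bound and the identity \eqref{E:marker}. Under the hypotheses of Theorem~\ref{T:uniform}, comparison with a rigid platoon makes the headway bound uniform in time. Both arguments rely on an instantaneous response and on the absence of a limit on braking. It would be useful to know which initial states remain safe when the deceleration is bounded or the response is delayed.

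\end{document}
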